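# Stability Beyond Saturation in a Slotted ALOHA-based Two-Way Relay Network: A 5/4-Power Law for Unbalanced Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies a two-way relay network (TWRN) with XOR network coding, whose end nodes have independent Bernoulli arrivals and fixed ALOHA transmission probabilities. We ask how large the rate $\lambda_2$ of the lighter flow can be when the heavier flow has rate $\lambda_1=(1-w)/2$. With saturated end nodes, the answer has order $w^2$ as $w\to0$. With unsaturated end nodes, we prove that it has exact order $w^{5/4}$, optimized over all relays that use only their own past observations. These relays can tell an idle slot from a collision and can switch off their receiver. A relay that uses only its current buffer lengths achieves $O(w^{3/2})$, although three transmission probabilities already exceed the saturated throughput for every $3-2\sqrt2<\lambda_1<1/2$. For a relay that knows the end nodes' queues, we obtain the exact boundary of the stability region for all sufficiently small $w$.

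## I. INTRODUCTION

In a TWRN, two end nodes exchange packets through a half-duplex relay. Network coding lets the relay serve both directions with one transmission [2]. Under slotted ALOHA, the basic question is which arrival rates the network can carry with stable queues. The difficulty is that its four queues interact through collisions.

Much of the existing analysis assumes saturated end nodes. Umehara *et al.* [3], [4] derived throughput expressions and an achievable region for a relay with a single transmission probability. Shum and Sung [5] found the capacity region of the two-way tandem collision network and showed that network-coded slotted ALOHA achieves it. For unsaturated end nodes, Amerimehr and Ashtiani [6] obtained stability regions in a model without collisions.

Mahdavi Javid *et al.* [1], whose work is our starting point, included collisions and gave the relay three transmission probabilities, selected by the status of its buffers. They computed approximate stability regions for several parameter sets and observed gains from tuning these probabilities, especially with unbalanced traffic. This leaves two questions open. Once all parameters are optimized, can unsaturated end nodes carry more than saturated ones? And how much can the best relay achieve?

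Single-hop results suggest that saturation loses nothing. For two ALOHA users, the optimized stability and saturated throughput regions coincide [7], [8]. Anantharam [9] proved the same for any number of users under a special arrival process. The coincidence has been conjectured more generally [10], and Shrader and Ephremides [11] gave evidence for it in broadcast networks. The effect of information and memory on stability has also been studied in other queueing models [12], [13].

We show that in the TWRN the two regions differ, by an unbounded factor in the rate of the lighter flow. With Bernoulli arrivals, $w=1-2\lambda_1$, and the relay classes defined in Section II, our contributions are as follows.

(1) For a *local* relay, which uses its own past observations including collision detection, the largest stable $\lambda_2$ is $\Theta(w^{5/4})$ as $w\to0$. The upper bound allows unlimited memory, and a counter of $O(\log(1/w))$ bits attains this order. Saturated end nodes give only $(1+o(1))w^2/4$.

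(2) The protocol of [1] strictly exceeds the best saturated throughput for every $\lambda_1\in(3-2\sqrt2,1/2)$. However, it is limited to $O(w^{3/2})$, as is every rule based only on the relay's current buffer lengths.

(3) For a relay that knows the end nodes' queues, the largest stable $\lambda_2$ is exactly $w(1-\sqrt{\lambda_1})/(1+\sqrt{\lambda_1})$ for all sufficiently small $w$.

Section II defines the network and Section III treats saturated end nodes. Sections IV, V and VI prove (1), (2) and (3), respectively. Section VII concludes.

## II. NETWORK SCENARIO

We use the channel model of [1]. At the start of slot $t$, end node $i$ holds $l_i$ packets, and virtual buffer $i$ of the relay holds $k_i$ packets received from node $i$. All buffers are initially empty. We write $\bar i=3-i$.

In each slot the relay either *talks* ($R=1$) or *listens* ($R=0$). When it talks, it sends the XOR of the head-of-line packets of its nonempty buffers. If both are empty, talking just means that its receiver is off.

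End node $i$ tosses an independent coin with success probability $g_i$. It transmits ($X_i=1$) if the coin succeeds and $l_i>0$. The uplink and downlink successes of flow $i$ are

$$U_i=X_i(1-X_{\bar i})(1-R),\qquad D_i=R(1-X_{\bar i})\mathbf 1\{k_i>0\}.$$

Independent Bernoulli arrivals $A_i(t)$ of mean $\lambda_i$ occur at the end of the slot, so

$$l_i(t+1)=l_i-U_i+A_i,\qquad k_i(t+1)=\big(k_i+U_i-R(1-X_{\bar i})\big)^+. \tag{1}$$

The relay chooses $R(t)$ without seeing the current coins. Table 1 lists four increasing classes of relays, all of which may randomize.

Table 1. Classes of relays

| Class | Rule for talking | Boundary |
|---|---|---|
| Three-probability [1] | Probability $q$ if both buffers are nonempty, $q_i$ if only buffer $i$ is, and $0$ otherwise | $C_3$ |
| Buffer-aware | Any probability $Q(k_1,k_2)$ | $C_{\rm buf}$ |
| Local | Any rule based on the relay's past observations | $C_{\rm loc}$ |
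| Informed | Any rule based on the whole past, including the current $l_1,l_2$ | $C_{\rm inf}$ |

A local relay observes $(X_1,X_2)$ when it listens, that is, an idle slot, a packet and its source, or a collision. It observes the acknowledgments $(D_1,D_2)$ when it talks. Packets carry no queue lengths or time stamps.

The network is *stable* if its total backlog is tight, that is, bounded in probability. For each class, $C(\lambda_1)$ is the supremum of the rates $\lambda_2$ for which some $g_1,g_2$ and some relay in the class give stability. These choices may depend on the rates.

For a bounded process $Y$, let $\langle Y\rangle$ be the limit of $N^{-1}\sum_{t<N}\mathbb EY(t)$ along a fixed free ultrafilter. This average is linear, monotone and shift invariant, and equals the ordinary limit when that exists. The backlog at time $t$ is at most $2t$, so stability implies $\langle U_i\rangle=\langle D_i\rangle=\lambda_i$. Throughout, we write

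$$w=1-2\lambda_1,\quad \delta=1-g_1,\quad I=\mathbf 1\{l_2>0\},\quad S=(1-R)(1-X_1),\quad V=S+D_2 .$$

A slot with $V=1$ is called *revealing*. These are the only slots in which a local relay observes that node 1 is silent.

**Lemma 1.** *In a stable network with $\lambda_1>0$ and any informed relay,*

$$g_2\langle I\rangle\le w,\qquad \lambda_2\le g_2w,\qquad \delta\le w/\lambda_1,\qquad \langle V\rangle\le 2w. \tag{2}$$

*Proof.* In every slot,

$$U_1+D_1\le U_1+R(1-X_2)=(1-X_2)(1-S),\qquad U_2=X_2S. \tag{3}$$

Hence $\langle X_2\rangle=g_2\langle I\rangle$ and $\langle S\rangle$ are both at most $w$. The coin of node 2 is independent of $S$, so $\lambda_2\le g_2\langle S\rangle$. Finally, $\langle S\rangle\ge\delta\langle1-R\rangle\ge\delta\lambda_1$ and $\langle V\rangle=\langle S\rangle+\lambda_2$. ∎

We use two standard tools.

*Foster's criterion* [16]. An irreducible countable Markov chain is positive recurrent if there are a function $\Psi\ge0$, a finite set and $c>0$ with the following properties. From each state outside the set, $\Psi$ has expected change at most $-c$ over some number of steps, which may depend on the state but is bounded. Inside the set, its one-step expectation is finite.

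*Loynes' theorem* [15]. If $k(t+1)=(k(t)+\xi(t))^+$, where $\xi$ is stationary and ergodic with negative mean, then $\sup_{j\ge0}\sum_{i=1}^j\xi(t-i)$ is a finite stationary solution. It dominates the solution started from zero, which is therefore tight. When $\xi$ is driven by a positive recurrent chain, tightness also holds from a fixed initial state, by conditioning on that state.

In statements about small $w$, we assume $\lambda_1\ge2/5$. The letters $c,C$ denote positive constants that may change from line to line.

## III. ANALYSIS OF THE NETWORK WITH SATURATED END NODES

Suppose that both end nodes always have packets. Let $C_{\rm sat}(\lambda_1)$ be the supremum of $\langle D_2\rangle$ subject to $\langle D_1\rangle\ge\lambda_1$, over all $g_1,g_2$ and all informed relays. The following benchmark is essentially the region studied in [3], [4]. We include a proof because we need it for every relay.

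**Proposition 1.** *For $3-2\sqrt2\le\lambda_1<1/2$, we have $C_{\rm sat}(\lambda_1)=(1-\sqrt{2\lambda_1})^2$.*

*Proof.* Now $X_2$ is independent of $S$. By (3),
$$2\lambda_1\le(1-g_2)(1-\langle S\rangle),\qquad \langle D_2\rangle\le g_2\langle S\rangle.$$
The Cauchy–Schwarz inequality gives $\sqrt{2\lambda_1}+\sqrt{\langle D_2\rangle}\le1$.

For equality, put

$$s=1-\sqrt{2\lambda_1},\qquad g_1=\frac{1-s}{1+s},\qquad q^*=\frac{1-s}{2}. \tag{4}$$

Take $g_2=s$, and let the relay talk with probability $q^*$ in every slot. Buffer 1 has input and service rates both equal to $\lambda_1$. Buffer 2 has input rate $s^2$ and service rate $sg_1\ge s^2$, since $s\le\sqrt2-1$. Both buffers are reflected random walks with nonpositive drift, so their output rates equal their input rates. ∎

In particular, $C_{\rm sat}=(1+o(1))w^2/4$. The value $\lambda_1=3-2\sqrt2$ is the balanced point, where $C_{\rm sat}(\lambda_1)=\lambda_1$.

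## IV. ANALYSIS OF THE NETWORK WITH A LOCAL RELAY

**Theorem 1.** *There are absolute constants $c,C,w_0>0$ such that, for $0<w<w_0$,*
$$c\,w^{5/4}\le C_{\rm loc}(\lambda_1)\le C\,w^{5/4}.$$

The exponent has the following explanation. Only a fraction $w$ of the slots can be spared from flow 1. The relay can therefore see node 1 silent only about once in $1/w$ slots, and in between, $l_1$ fluctuates on the scale $w^{-1/2}$. A packet of node 2 must wait for that queue to drain, causing about $g_2w^{-1/2}$ collisions. It then uses about $1/g_2$ further slots. The best total cost per packet has order $w^{-1/4}$.

### A. Upper bound

Fix a stable network with a local relay and small $w$. Put $T=\lfloor1/(16w)\rfloor$ and $K=\lfloor\sqrt T/16\rfloor$.

**Lemma 2.** $\langle\mathbf 1\{l_1<K\}\rangle\le1/4$.

*Proof.* Fix $t$. Consider a second network that agrees with the real one before slot $t$, but in which node 1 transmits in every slot from $t$ onward. Use the same relay randomness and the same coins and arrivals at node 2. Extend the relay's rule arbitrarily to histories of probability zero.

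Let $N^*$ count the uplink successes of node 1 in the second network during slots $t,\dots,t+T-1$. The pair $(l_1(t),N^*)$ is independent of
$$B=\sum_{u=t}^{t+T-1}A_1(u).$$

Suppose that none of these slots is revealing in the real network. By induction, the two networks then have the same $k_1,k_2,l_2$ and relay observations throughout. Indeed, in a listening slot $X_1=1$ in both. In a talking slot $D_2=0$ in both, and $D_1$ does not depend on $X_1$. Consequently,
$$l_1(t+T)=l_1(t)+B-N^*.$$

By Fourier inversion, every atom of the binomial variable $B$ is at most $\sqrt{\pi/(8T\lambda_1(1-\lambda_1))}\le2/\sqrt T$. Therefore
$$\Pr\{l_1(t+T)<K\}\le\sum_{u=t}^{t+T-1}\mathbb EV(u)+\frac{2K}{\sqrt T}.$$
Averaging over $t$ and using (2) gives at most $2wT+1/8\le1/4$. ∎

If $g_2\le4w$, then (2) gives $\lambda_2\le4w^2$, which suffices. Otherwise $\langle I\rangle\le1/4$, and Lemma 2 gives
$$\langle\mathbf 1\{l_1\ge K,\ l_2=0\}\rangle\ge1/2.$$

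Let $E_t$ be the event that $l_1(t)\ge K$, $l_2(t)=0$, $A_2(t)=1$, and the coins of node 1 succeed in slots $t+1,\dots,t+K-1$. The last condition has probability at least $1-K\delta\ge1/2$ by (2). Hence $\langle\mathbf 1_{E_t}\rangle\ge\lambda_2/4$.

On $E_t$, node 1 transmits in all those slots, so $I(t+1)=\dots=I(t+K)=1$. Since $I(t)=0$, the intervals obtained from different $t$ are disjoint. Thus
$$w\ge g_2\langle I\rangle\ge g_2K\lambda_2/4.$$
Combining this with $\lambda_2\le g_2w$ gives $\lambda_2^2\le4w^2/K=O(w^{5/2})$. This proves the upper bound.

### B. Lower bound

Let $n$ be a large integer, assume $0<w\le1/n$, and set
$$g_1=1,\qquad g_2=n^{-1/2},\qquad\lambda_2=n^{-5/2}.$$
Constants in this subsection do not depend on $n$ or $w$. The relay repeats the following cycle.

---

**Algorithm 1 – One Cycle of the Relay**

1. Talk for $2n$ slots.
2. Repeat the pair (listen, talk) at most $n^2$ times. Leave this step immediately if a collision is heard.
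3. Listen in every slot.

**Termination, in Step 2 or 3:** End the cycle immediately after receiving a packet from node 2. Also end it after an idle listening slot, provided that no collision has been heard in this cycle.

---

The algorithm has $O(n^2)$ states and does not use $k_1,k_2$. Node 1 is empty in the last slot of a cycle, so every cycle starts with $l_1\le1$. Call a cycle *type 0* if it starts with $l_2=0$, and *type 1* otherwise. Let $J$ count its slots with $l_2>0$.

**Lemma 3.** *For large $n$, the following hold uniformly over the starting state.*

*(a) Every cycle has mean length at most $Cn^2$. A type 0 cycle has mean length at least $cn^2$.*

*(b) A type 1 cycle ends with a packet from node 2 with probability at least $1/2$.*

*(c) $\mathbb EJ\le C\sqrt n$ for type 0, and $\mathbb EJ\le Cn$ for type 1.*

*Proof.* First run the cycle with the same arrivals at node 1, but with node 2 silent. Let $\tau$ be the length of this *undisturbed* cycle, and $M$ its largest value of $l_1$.

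After Step 1, we have $l_1\le2n+1$, and $l_1\ge n/2$ with probability tending to one. Until termination, the rounds of Step 2 change $l_1$ by independent increments of mean $-w$ and variance at most $1/2$. In Step 3, each decrease of $l_1$ takes a geometric time of mean at most two, and $l_1$ cannot increase while positive. Doob's inequality therefore gives

$$\mathbb EM^2\le Cn^2,\qquad\mathbb E\tau^2\le Cn^4. \tag{5}$$

During the first $\lfloor n^2/200\rfloor$ rounds, the total drift is at most $n/200$ in absolute value. By Kolmogorov's inequality, the centered sums stay within $n/4$ of zero with probability at least $0.96$. Thus $\Pr\{\tau\ge cn^2\}\ge1/2$. Node 2 has no arrival in the first $cn^2$ slots with probability tending to one. This proves the lower bound in (a).

For (b), suppose that $l_1\ge n/2$ after Step 1. Then node 1 transmits in the first $\lfloor n/2\rfloor$ listening slots. Node 2 transmits in one of them with probability $1-(1-g_2)^{\lfloor n/2\rfloor}\to1$. After this collision, the cycle can end only with a packet from node 2. The next estimate shows that it does end.

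The real and undisturbed cycles have the same $R$ and $l_1$ up to the first listening slot in which node 2 transmits. That slot either ends the cycle or is its first collision. Let $\rho$ count the slots after the first collision, with $\rho=0$ if there is none.

Among these slots, each with $l_1=0$ ends the cycle with probability $g_2$, so their expected number is at most $1/g_2$. The drift of $l_1$ is at most $1/2$ in such slots, and is $\lambda_1-1+g_2\le-1/4$ in the others. Starting from $l_1=l$, the expected remaining time is thus at most $4l+3/g_2$. Just after the collision $l\le M+1$, so
$$\mathbb E\rho\le C\,\mathbb E\big[(M+n)\mathbf 1\{\text{a collision is heard}\}\big].$$

For type 1, this is at most $Cn$. For type 0, a collision requires an arrival at node 2 within the first $\tau$ slots. Given the arrivals at node 1, this has probability at most $\lambda_2\tau$. By (5),
$$\mathbb E\rho\le C\lambda_2\mathbb E[\tau(M+n)]\le C\lambda_2n^3=C\sqrt n.$$
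The cycle length is at most $\tau+\rho$, which completes (a).

Finally, once node 2 is nonempty, at most $2n$ slots of Step 1 remain. After Step 1, at least every second slot is a listening slot. The expected time until node 2 transmits in a listening slot, or the cycle ends, is therefore at most $2n+2/g_2\le4n$. Hence
$$\mathbb EJ\le4n\Pr\{J>0\}+\mathbb E\rho.$$
For type 0, $\Pr\{J>0\}\le\lambda_2\mathbb E\tau\le Cn^{-1/2}$. This proves (c). ∎

By Wald's identity and Lemma 3, the expected change of $l_2$ over a type 1 cycle is at most $C\lambda_2n^2-1/2\le-1/4$. The empty state is accessible from every state. By Foster's criterion, $(l_1,l_2)$ observed at cycle starts is positive recurrent. Mean cycle lengths are bounded, so the slot-level chain consisting of $(l_1,l_2)$ and the state of Algorithm 1 is also positive recurrent. In particular, $\langle U_i\rangle=\lambda_i$.

Let $\nu_0,\nu_1$ be the numbers of cycles of each type per slot. Lemma 3 gives
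$$\nu_0\le Cn^{-2},\qquad\nu_1\le2\lambda_2,\qquad\nu_0+\nu_1\ge cn^{-2},$$
and
$$\langle X_2\rangle=g_2\langle I\rangle\le Cg_2(\nu_0\sqrt n+\nu_1n)\le Cn^{-2}.$$
A slot with $S=1$ and $l_2=0$ ends its cycle, while $\langle SI\rangle=\lambda_2/g_2=n^{-2}$. Hence $\langle X_2\rangle+\langle S\rangle\le C_0n^{-2}$ for an absolute constant $C_0$.

It remains to check the relay buffers. By (3), the service rate of buffer 1 is
$$\langle R(1-X_2)\rangle\ge1-\lambda_1-C_0n^{-2}=\lambda_1+w-C_0n^{-2}.$$
Every cycle begins with a talking slot, in which node 1 is empty with probability at least $1-\lambda_1$. The service rate of buffer 2 is therefore
$$\langle R(1-X_1)\rangle\ge cn^{-2}>\lambda_2.$$

Choose $n=\lfloor\sqrt{C_0/w}\rfloor+1$. For small $w$, this $n$ is large and satisfies $w\le1/n$. Both service rates then exceed the input rates, so (1) and Loynes' theorem give stability. Since $\lambda_2=n^{-5/2}\ge cw^{5/4}$, Theorem 1 follows. ∎

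## V. ANALYSIS OF THE NETWORK WITH A BUFFER-AWARE RELAY

### A. Three probabilities exceed the saturated throughput

**Theorem 2.** *For every $3-2\sqrt2<\lambda_1<1/2$, we have $C_3(\lambda_1)>C_{\rm sat}(\lambda_1)$.*

The idea is that a nonempty buffer 2 is weak evidence that node 2 is empty. The relay gains by moving some of its transmissions to those slots.

*Proof.* Take $s,g_1,q^*$ from (4). Then $s<g_1$ and $s<\delta=2s/(1+s)$. Fix
$$s<g_2<\min(g_1,\delta).$$
We will use $q_2=q\ge q_1$, all close to $q^*$, and $\lambda_2$ close to $s^2$. Write $Q$ for the current talking probability. Whatever the other queues contain, the drifts of $l_2$ and $k_2$, when these are positive, are at most

$$\lambda_2-g_2\delta(1-q)<0\qquad\text{and}\qquad\delta\big(g_2(1-q)-q\big)<0, \tag{6}$$

respectively. Here we used $\delta(1-q^*)=s$ and $q^*/(1-q^*)=g_1$. Jumps are bounded, so the drifts of $l_2^2$ and $k_2^2$ bound the stationary means of $l_2,k_2$ uniformly in all the auxiliary chains below.

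*Step 1: a gain with $l_1=k_1=\infty$.* Let $Y_\eta$ be the chain $(l_2,k_2)$ when $l_1=k_1=\infty$ and

$$\lambda_2=s^2,\qquad q=q^*+\eta,\qquad q_1=\frac{q^*-s^2/\delta}{1-s^2/(\delta q)}. \tag{7}$$

At $\eta=0$ we have $q_1=q=q^*$, and for small $\eta>0$ we have $0<q_1<q$. The chain is positive recurrent by (6). Flow balance gives $\Pr\{k_2>0\}=s^2/(\delta q)$, and hence $\mathbb EQ=q^*$.

Appendix A proves that, in the stationary chain $Y_0$,

$$\operatorname{Cov}\big(I,\mathbf 1\{k_2>0\}\big)<0. \tag{8}$$

The stationary laws are unique and uniformly tight, so they depend continuously on $\eta$. Thus $\chi=-\operatorname{Cov}(Q,g_2I)>0$ for small $\eta>0$.

Put $x=g_2\mathbb EI$. Flow balance at node 2 reads $s^2=\delta\big(x(1-q^*)+\chi\big)$, so $x=s-\chi/(1-q^*)$. The service rate of buffer 1 is therefore

$$d=\mathbb E[Q(1-g_2I)]=q^*(1-x)+\chi=\lambda_1+\frac{\chi}{1-q^*}>\lambda_1. \tag{9}$$

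*Step 2: restoring the queue of node 1.* Define
$$\theta=\frac{q-q_1}{\delta q},\qquad H=\frac{l_1}{g_1}+\frac{l_2}{\delta}+\theta(l_2+k_2),\qquad
\Delta=1-q_1-\theta\lambda_2-\frac{\lambda_1}{g_1}-\frac{\lambda_2}{\delta}.$$
Arrivals increase $H$ by $1-q_1-\Delta$ on average. If $l_1>0$, departures decrease it on average by
$$1-Q+(q-q_1)\mathbf 1\{k_2>0\}\ge1-q_1,$$
with equality when $k_1>0$. So for $l_1>0$ the drift of $H$ is at most $-\Delta$, with equality when $k_1>0$.

If $l_1=0$ and $k_1>0$, the drift of $H$ is at least
$$-\Delta+(1-q_1)(1-g_2/\delta)-\theta q\ge-\Delta+c_0,$$
where $c_0>0$ for all parameters close enough to those at $\eta=0$. Fix such an $\eta>0$ for which (9) holds.

At the parameters (7), $q_1+\theta\lambda_2=q^*$ and $\Delta=0$. Now replace $q_1$ by $q_1-\varepsilon$ and $\lambda_2$ by $s^2+\varepsilon^2$, updating $\theta$ accordingly. Then, for small $\varepsilon>0$,
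$$\Delta=\big(1-s^2/(\delta q)\big)\varepsilon+O(\varepsilon^2)>0.$$

Let $z=(l_1,l_2,k_2)$ and $F=H^2+L(l_2^2+k_2^2)$. When $l_1=0$, we have $H\le C(l_2+k_2)$. By (6), for large $L$ the drift of $F$ is thus at most $-c|z|+C$, for every $k_1\le\infty$. These constants may depend on $\varepsilon$. By Jensen's inequality, $\sqrt F$ has drift at most $-c$ outside a finite set $\mathcal Z$.

In particular, the chain $z$ with $k_1=\infty$ is positive recurrent with finite stationary mean. The stationary drift of $H$ is zero, so
$$\Pr\{l_1=0\}\le\Delta/c_0\to0\qquad(\varepsilon\to0).$$
The marginals of $(l_2,k_2)$ are uniformly tight, and every limit point is therefore stationary for $Y_\eta$. Hence the service rate $d_\varepsilon$ of buffer 1 tends to $d$. Fix $\varepsilon>0$ with $d_\varepsilon>\lambda_1$.

*Step 3: restoring buffer 1.* In the actual network, take $\Psi=L'\sqrt F+k_1$. For large $L'$, its one-step drift is at most $-1$ whenever $z\notin\mathcal Z$.

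Suppose that $z\in\mathcal Z$ and $k_1\ge N$. For $N$ slots, $z$ evolves as it does with $k_1=\infty$. By the ergodic theorem, the expected change of $k_1$ is $N(\lambda_1-d_\varepsilon)+o(N)$. The expected change of $\sqrt F$ is $o(N)$, because $z(N)$ is tight and $|z(N)|=O(N)$. For a large fixed $N$, the $N$-step drift of $\Psi$ is thus at most $-1$.

Only finitely many states remain, and the empty state is accessible from every state. Foster's criterion gives stability at $\lambda_2=s^2+\varepsilon^2>C_{\rm sat}(\lambda_1)$. ∎

### B. Buffer lengths alone are not enough

**Theorem 3.** $C_{\rm buf}(\lambda_1)=O(w^{3/2})$ *as $w\to0$.*

*Proof.* Fix a stable network with a buffer-aware relay. As in Section IV-A, we may assume $g_2>4w$, so that $\langle I\rangle\le1/4$. Put $T=\lfloor1/(120w)\rfloor$.

Start two systems from $y=(l_1,k_1,k_2)$. In the first, node 2 is always silent. In the second, it transmits independently with probability $g_2$ in every slot. Let $\alpha(y)$ and $\beta(y)$ be their respective probabilities of a revealing slot within $T$ slots. We claim that

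$$\beta(y)\le4\alpha(y)+5\delta T. \tag{10}$$

Replacing $g_1$ by $1$ changes each probability by at most $\delta T$. It therefore suffices to prove $\beta\le(1+1/\lambda_1)\alpha$ when $g_1=1$.

In that case a slot can be revealing only if $l_1=0$. It is then revealing with a probability $\varphi(k_1,k_2)$ that does not depend on $X_2$. A nonrevealing slot with $X_2=1$ leaves $(k_1,k_2)$ unchanged and cannot decrease $l_1$.

Pair slot $j$ of the first system with the $j$th slot of the second system in which $X_2=0$. Give paired slots the same relay randomness and the same arrival at node 1. Until one system has a revealing slot, paired slots have the same relay buffers, and $l_1$ is at least as large in the second system. Up to that time, a paired slot that is revealing in the second system is also revealing in the first.

Now consider the unpaired slots just before pair $j$, given that neither system has yet had a revealing slot. They can be revealing only if the first system has $l_1=0$ in slot $j$. An arrival ends this possibility, so on average at most $1/\lambda_1$ of them have $l_1=0$. Each is revealing with the same probability $\varphi$ as slot $j$ of the first system.

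These unpaired slots therefore contribute at most $1/\lambda_1$ times the probability that slot $j$ is the first revealing slot of the first system. Summing over $j\le T$ gives $\beta\le\alpha+\alpha/\lambda_1$, which proves (10).

Return to the real network. If $I(t)=0$ and node 2 has no arrivals in slots $t,\dots,t+T-1$, then the $T$ slots after $t$ follow the first system. The absence of these arrivals is an independent event of probability at least $1-\lambda_2T\ge1/2$. Hence
$$\big\langle(1-I(t))\,\alpha(y(t+1))\big\rangle\le2T\langle V\rangle\le4wT.$$

If instead $I(t)=0$ and $A_2(t)=1$, the network follows the second system up to its first revealing slot. Node 2 stays nonempty until then, since its success is itself revealing. Counting disjoint intervals as in Section IV-A, and using (2) and (10), we obtain
$$\langle I\rangle\ge T\lambda_2\big\langle(1-I(t))(1-\beta(y(t+1)))\big\rangle
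\ge T\lambda_2\left(\tfrac34-16wT-5\delta T\right)\ge\tfrac12T\lambda_2.$$
Thus $g_2\lambda_2\le2w/T$. Together with $\lambda_2\le g_2w$, this gives $\lambda_2^2\le2w^2/T=O(w^3)$. ∎

## VI. ANALYSIS OF THE NETWORK WITH AN INFORMED RELAY

Let $\kappa(a)=(1+\sqrt a)/(1-\sqrt a)$. This function is increasing on $[0,1)$, and $\kappa(1/2)<6$.

**Theorem 4.** *There is $w_0>0$ such that, for $0<w<w_0$,*
$$C_{\rm inf}(\lambda_1)=\frac{w}{\kappa(\lambda_1)}=(1-2\lambda_1)\frac{1-\sqrt{\lambda_1}}{1+\sqrt{\lambda_1}}.$$

*Proof.* In both parts, write
$$p_0=\langle(1-R)I\mathbf 1\{l_1=0\}\rangle,\qquad p_1=\langle(1-R)I\mathbf 1\{l_1>0\}\rangle,\qquad p=p_0+p_1.$$

*Lower bound.* Let $0<\lambda_2<w/\kappa(\lambda_1)$ and $b=\sqrt{\lambda_1}$, so that $\lambda_2<(1-b)^2$. Take $g_1=1$ and $g_2=1-b$, and let the relay talk exactly when $l_1=l_2=0$.

Node 2 can succeed only when node 1 is empty. By induction, $l_2(t)=0$ implies $l_1(t)=A_1(t-1)$. When $l_2>0$, the function $l_1/b+l_2/(1-b)$ has drift $b+\lambda_2/(1-b)-1<0$. Hence $(l_1,l_2)$ is positive recurrent.

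Let $\pi=\Pr\{l_2=0\}$. We have $p=1-\pi$, and flow balance gives
$$\lambda_1=\lambda_1\pi+bp_1,\qquad\lambda_2=(1-b)p_0.$$
Thus $\lambda_2=(1-b)^2(1-\pi)$, and the relay talks at rate
$$(1-\lambda_1)\pi=1-\lambda_1-\lambda_2\kappa(\lambda_1)>\lambda_1>\lambda_2.$$
Both end nodes are silent in those slots, so Loynes' theorem applies to both relay buffers.

*Upper bound.* Suppose that a stable network has $\lambda_2\kappa(\lambda_1)>w$. Then $p>0$. Put
$$x=g_1p_1/p,\qquad u=x(1-g_2),\qquad v=g_2(1-x).$$
We have $\langle IU_1\rangle=pu$ and $\lambda_2=pv$. Also $\sqrt u+\sqrt v\le1$, so $(1-u)/v\ge\kappa(u)$. Since $\langle R\rangle\ge\lambda_1$ and $\langle1-R\rangle\ge\lambda_1$,

$$w\ge\langle1-R-U_1\rangle\ge p(1-u)+\delta(\lambda_1-p)^+\ge\lambda_2\kappa(u)+\delta(\lambda_1-p)^+. \tag{11}$$

Our supposition now implies $u<\lambda_1$, then $p\le2w$, and then $1-x\ge v>1/12$. For small $w$, (2) gives $p_0/p\ge1-x-\delta\ge1/13$. Hence $p_1\le12p_0$.

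We next show that $u\ge\lambda_1-12\delta$. Fix $0<r<1-12\delta/\lambda_1$, and define
$$f(l)=1-r^l,\qquad m=l_1-U_1,\qquad G=\langle(1-R)I\,r^{l_1}\mathbf 1\{l_1>0\}\rangle\in[0,p_1].$$
The arrival $A_1(t-1)$ is independent of $(m(t-1),I(t))$. Therefore
$$\big\langle I(t)\,[f(l_1(t))-f(m(t-1))]\big\rangle
=\lambda_1(1-r)\big\langle I(t)r^{m(t-1)}\big\rangle\ge\lambda_1(1-r)(p_0+G).$$
By shift invariance, the left side equals $\langle I(t)f(l_1(t))-I(t+1)f(m(t))\rangle$. The expression inside this average is at most
$$IU_1r^{l_1-1}(1-r)+U_2f(l_1).$$
Taking averages and dividing by $1-r$ gives

$$\lambda_1(p_0+G)\le\frac{g_1(1-g_2)}{r}\,G+\frac{g_2\delta}{1-r}\,(p_1-G). \tag{12}$$

Both sides of (12) are affine in $G$. The inequality fails at $G=0$, by the choice of $r$ and because $p_1\le12p_0$. Since it holds somewhere in $[0,p_1]$, it holds at $G=p_1$, where it says $u\ge\lambda_1r$. Letting $r$ increase to its limit gives $u\ge\lambda_1-12\delta$.

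Finally, $\kappa$ is Lipschitz on $[1/4,1/2]$ and $\lambda_2\le w$. For small $w$, (11) thus yields
$$w\ge\lambda_2\kappa(\lambda_1)+\delta(\lambda_1-2w-Cw)\ge\lambda_2\kappa(\lambda_1),$$
which is a contradiction. ∎

## VII. CONCLUSION

In the ALOHA-based TWRN with Bernoulli arrivals, the optimized stability region depends on what the relay knows and remembers. Table 2 collects the results for strongly unbalanced traffic.

Table 2. Largest rate of the lighter flow as $w=1-2\lambda_1\to0$

| End nodes | Relay | Largest $\lambda_2$ |
|---|---|---|
| Saturated | Optimized over all relays | $(1/4+o(1))\,w^2$ |
| Bernoulli | Three-probability or buffer-aware | Above $C_{\rm sat}$, and $O(w^{3/2})$ |
| Bernoulli | Local | $\Theta(w^{5/4})$ |
| Bernoulli | Informed | $(3-2\sqrt2+o(1))\,w$ |

Algorithm 1 therefore improves on saturation by a factor of order $w^{-3/4}$. It improves on every buffer-aware relay by a factor of order at least $w^{-1/4}$. The end nodes still use ordinary ALOHA.

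We have not determined the leading constant in Theorem 1, the exact order of $C_{\rm buf}$, or the boundary at balanced traffic.

## APPENDIX A

We prove (8), using the discrete-time reversal argument behind Burke's theorem [14].

Write $l,k,U,A$ for the variables of flow 2 in the stationary chain $Y_0$, and put $\lambda=s^2$. Independently in each slot, exactly one of the following occurs:

- An *up token*, with probability $\mu=g_2\delta(1-q^*)>\lambda$: node 1 is silent, the relay listens, and the coin of node 2 succeeds.
- A *down token*, with probability $\sigma=\delta q^*>\lambda$: node 1 is silent and the relay talks.
- No token.

Thus $U=1$ exactly when $l>0$ and there is an up token. If $Z$ indicates a down token, Loynes' formula gives

$$k(0)=\sup_{j\ge0}\sum_{i=1}^j\big(U(-i)-Z(-i)\big). \tag{13}$$

Let $m(t)=l(t)-U(t)$ and $r=\lambda(1-\mu)/(\mu(1-\lambda))$. The birth–death balance equations give
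$$\Pr\{m=j\}=(1-r)r^j\quad(j\ge0),\qquad\Pr\{l=j\}=\frac{\lambda}{\mu}(1-r)r^{j-1}\quad(j\ge1).$$
By Bayes' rule,
$$\Pr\{m(t)=j-1\mid l(t+1)=j\}=\mu\quad(j\ge1),\qquad\Pr\{U(t)=1\mid m(t)=j\}=\lambda\quad(j\ge0).$$
Hence the past can be generated backward from $l(0)$ by
$$m(-i)=\big(l(-i+1)-B_i\big)^+,\qquad l(-i)=m(-i)+U(-i).$$
Here the $B_i$ and $U(-i)$ are independent Bernoulli variables of means $\mu$ and $\lambda$, independent of $l(0)$.

Given this past, the down tokens are independent. Their probability is $0$ in a slot with $U=1$, is $\sigma$ in a slot with $l=0$, and is $\sigma/(1-\mu)$ in a slot with $l>0$ and $U=0$.

Couple different values of $l(0)$ using the same $B_i$, the same $U(-i)$, and the same uniform variables for the down tokens. A larger $l(0)$ gives a backward path that is at least as large, and hence at least as many down tokens. By (13), $\Pr\{k(0)>0\mid l(0)=j\}$ is nonincreasing in $j$.

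The decrease from $j=0$ to $j=1$ is strict. With positive probability, all of the following occur:

- $B_1=U(-1)=0$, and only the copy with $l(0)=1$ has a down token in slot $-1$.
- $B_2=U(-2)=1$, so the two backward paths merge at $l(-2)=1$.
- $k(-2)=0$, which is possible because the state $(l,k)=(1,0)$ has positive stationary probability.

On this event, $k(0)=1$ in the copy with $l(0)=0$, and $k(0)=0$ in the other. Therefore $\Pr\{k>0\mid l=0\}>\Pr\{k>0\mid l>0\}$, which is (8). ∎

## REFERENCES

[1] A. Mahdavi Javid, M. Setayesh, F. Farhadi, and F. Ashtiani, "Analysis of network coding in a slotted ALOHA-based two-way relay network," arXiv:1602.02041, 2016.

[2] S. Katti, H. Rahul, W. Hu, D. Katabi, M. Médard, and J. Crowcroft, "XORs in the air: Practical wireless network coding," *IEEE/ACM Trans. Netw.*, 2008.

[3] D. Umehara, T. Hirano, S. Denno, M. Morikura, and T. Sugiyama, "Wireless network coding in slotted ALOHA with two-hop unbalanced traffic," *IEEE J. Sel. Areas Commun.*, 2009.

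[4] D. Umehara, S. Denno, M. Morikura, and T. Sugiyama, "Achievable region in slotted ALOHA throughput for one-relay two-hop wireless network coding," in *Proc. ADHOCNETS*, 2009.

[5] K. W. Shum and C. W. Sung, "Achieving capacity of bi-directional tandem collision network by joint medium-access control and channel-network coding," arXiv:0909.5007, 2009.

[6] M. H. Amerimehr and F. Ashtiani, "Delay and throughput analysis of a two-way opportunistic network coding-based relay network," *IEEE Trans. Wireless Commun.*, 2014.

[7] B. S. Tsybakov and V. A. Mikhailov, "Ergodicity of a slotted ALOHA system," *Probl. Inf. Transm.*, 1979.

[8] R. R. Rao and A. Ephremides, "On the stability of interacting queues in a multiple-access system," *IEEE Trans. Inf. Theory*, 1988.

[9] V. Anantharam, "The stability region of the finite-user slotted ALOHA protocol," *IEEE Trans. Inf. Theory*, 1991.

[10] J. Luo and A. Ephremides, "On the throughput, capacity, and stability regions of random multiple access," *IEEE Trans. Inf. Theory*, 2006.

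[11] B. Shrader and A. Ephremides, "Random access broadcast: Stability and throughput analysis," arXiv:0704.2778, 2007.

[12] K. Xu and Y. Zhong, "Information and memory in dynamic resource allocation," arXiv:1904.08365, 2019.

[13] A. Asanjarani and Y. Nazarathy, "The role of information in system stability with partially observable servers," arXiv:1610.02781, 2016.

[14] J. Hsu and P. J. Burke, "Behavior of tandem buffers with geometric input and Markovian output," *IEEE Trans. Commun.*, 1976.

[15] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proc. Cambridge Philos. Soc.*, 1962.

[16] G. Fayolle, V. A. Malyshev, and M. V. Menshikov, *Topics in the Constructive Theory of Countable Markov Chains*. Cambridge University Press, 1995.
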